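\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\thom}{t_{\mathrm{hom}}}
\newcommand{\tinj}{t_{\mathrm{inj}}}

\title{On the Optimal Rate in the Finite de Finetti Theorem\\ for Network Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that every exchangeable random graph on $n$ nodes can be approximated by an infinite exchangeable graph so that the probability of containing any given graph on $m$ nodes changes by at most $m/n$. The bound previously available is of order $m^2/n$, and we prove that the order $m/n$ is optimal. For our approximation the sharp constant is $1/e$ when $1\ll m\ll n$, and in one direction the error is at most $10/n$ regardless of $m$.
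\end{abstract}

\section{Introduction}

A network model is exchangeable when the labels of the nodes carry no information. The representation theory for such models, by graph limits or graphons, concerns infinite graphs \citep[see][]{DJ08}, whereas a model specified on $n$ nodes may have no exchangeable extension at all. A finite de Finetti theorem measures how much is lost by treating such a model as if it had an infinite one.

\citet[Section 4.1]{LRS19} formulated a theorem of this kind for the M\"obius parameters $z_n(F)$, the probabilities that the random graph contains a given graph $F$. They proved that, for an exchangeable distribution $p_n$ on graphs with $n$ nodes and any $F$ with at most $m\le n$ nodes,
\begin{equation}\label{eq:old}
\Big|z_n(F)-\sum_G \thom(F,G)\,p_n(G)\Big|\le 1-\frac{n(n-1)\cdots(n-m+1)}{n^m},
\end{equation}
where $\thom$ is the homomorphism density. The right hand side is the probability of a repetition among $m$ draws from $n$ objects, and it is small only when $m=o(\sqrt n)$. It is attained when $F$ is the complete graph $K_m$ and $p_n$ is the point mass at $K_n$. That distribution does have an infinite extension, however, so the example leaves room for a better approximation.

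In this article we find the optimal rate. Our contributions are these: (1) we show that, once a loop is placed at every node of $G$, the right hand side of \eqref{eq:old} can be replaced by $m/n$, and by $10/n$ for deviations in one direction (Theorem~\ref{thm:main}); (2) we prove that no choice of infinite exchangeable graph achieves a smaller order, so that uniform approximation of the M\"obius parameters is possible exactly when $m=o(n)$ (Theorem~\ref{thm:minimax}); (3) we show that the worst-case error of our approximation is asymptotic to $m/(en)$ when $1\ll m\ll n$ (Theorem~\ref{thm:constant}); (4) we determine, for each $F$, the order of the worst-case error in \eqref{eq:old} itself, which is governed by the number of edges of $F$ (Corollary~\ref{cor:edges}).

\medskip
\noindent{\bf Related Work.} Finite forms of de Finetti's theorem for sequences go back to \citet{D77} and \citet{DF80}. The latter obtain an error in total variation of order $m^2/n$ for general state spaces, and of order $sm/n$ when there are $s$ states. The linear bound does not help for graphs, whose $n$ nodes may all have different neighborhoods. For arrays, total variation bounds of quadratic order are given by \citet{M95} and by \citet{VA16}, who also address their sharpness. The inequality between densities that underlies \eqref{eq:old} appears, with the bound $\binom m2/n$, as Lemma 2.1 of \citet{LS06}. All these quadratic bounds discard every sample that contains a repetition, as in \citet{F77}. To our knowledge, \eqref{eq:old} has remained the best general bound for the M\"obius parameters.

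We work in a range where repetitions are typical, and use instead the fact that a failure to be a homomorphism is always witnessed by two nodes. Events with small witnesses are known to have small average sensitivity; see \citet{B97}, \citet{T09}, \citet{A11} and \citet{ST13}. In particular, Lemma~\ref{lem:entropy} below adapts Traxler's bound, which rests on the coding lemma of \citet{PPZ99}, and we prove it by the entropy method with a random order due to \citet{R97}. Random injections that avoid given patterns were studied by \citet{LuS09} under sparsity conditions of local lemma type. No such conditions are needed here.

Section~\ref{sec:setup} defines the approximation. Section~\ref{sec:sampling} compares sampling with and without replacement on events defined by forbidden patterns. From this comparison we derive the de Finetti theorems in Section~\ref{sec:definetti}, and Section~\ref{sec:lower} supplies the matching lower bounds.

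\medskip
\noindent{\bf Notation.} We mostly keep the notation of \citet{LRS19}. Thus $\mathcal L_n$ consists of the simple graphs on $[n]=\{1,\dots,n\}$, and $\mathcal I_n$ of the graphs on subsets of $[n]$ that have no isolated nodes. The distributions on $\mathcal L_n$ that are invariant under relabeling form the set $\mathcal E_n$, and $\mathcal E_\infty$ is the analogous set for simple graphs on the positive integers. We write $F_1F_2$ for a node-disjoint union and $(n)_m=n!/(n-m)!$. For $x\in[n]^m$, the vector $x^{i\to a}$ is $x$ with its $i$th coordinate replaced by $a$. We abbreviate $B\cup\{j\}$ and $B\setminus\{j\}$ to $B+j$ and $B-j$. Logarithms are natural.

\section{Probabilities on graphs: M\"obius parameters and loops}\label{sec:setup}

The {\bf M\"obius parameters} of a random graph $G$, finite or infinite, are the numbers $z(F)=\PP(F\subseteq G)$, where the subgraph need not be induced. They do not change under marginalization, so those of the marginal of $p_n\in\mathcal E_n$ on $[m]$ are simply $z_n(F)$, $F\in\mathcal I_m$.

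Let $F$ be a graph on $[m]$ and $G$ a graph on $[n]$, possibly with loops, where $m\le n$. A vector $x\in[n]^m$ is a homomorphism if $x_i$ and $x_j$ are adjacent in $G$ for every edge $ij$ of $F$. The {\bf homomorphism density} $\thom(F,G)$ is the proportion of homomorphisms among all vectors, and the {\bf injective density} $\tinj(F,G)$ is their proportion among vectors with distinct coordinates. Isolated nodes of $F$ affect neither density, so we may regard any $F\in\mathcal I_m$ as a graph on $[m]$.

If $G$ has distribution $p_n\in\mathcal E_n$, each vector with distinct coordinates is a homomorphism with probability $z_n(F)$. Averaging over these vectors gives the identity of \citet{LRS19},
\begin{equation}\label{eq:inj}
z_n(F)=\sum_{G\in\mathcal L_n}\tinj(F,G)\,p_n(G),\qquad F\in\mathcal I_n.
\end{equation}
Injective densities do not depend on the diagonal of the adjacency matrix, which leaves us free to choose it. Let $G^\circ$ be the graph $G$ with a loop at every node.

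\begin{definition}
Let $G$ have distribution $p_n\in\mathcal E_n$, and let $X_1,X_2,\dots$ be uniform on $[n]$, independent of each other and of $G$. Join distinct positive integers $i$ and $j$ when $X_i$ and $X_j$ are equal or adjacent in $G$. The distribution $p^\circ\in\mathcal E_\infty$ of the resulting simple graph is the {\bf reflexive approximation} of $p_n$.
\end{definition}

The M\"obius parameters of $p^\circ$ are
\begin{equation}\label{eq:zcirc}
z^\circ(F)=\sum_{G\in\mathcal L_n}\thom(F,G^\circ)\,p_n(G).
\end{equation}
Given that $X_1,\dots,X_m$ are distinct, the graph induced on $[m]$ has the same distribution as under $p_n$. Hence $|z^\circ(F)-z_n(F)|$ never exceeds the right hand side of \eqref{eq:old}, and nothing is lost by adding the loops.

\section{Sampling and forbidden patterns}\label{sec:sampling}

Throughout this section $2\le m\le n$ and $r\ge1$ are fixed. Graphs will correspond to $r=2$.

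\begin{definition}
A {\bf pattern} is an injective map $c\colon C\to[n]$, where $C\subseteq[m]$ and $1\le |C|\le r$. The set $C$ is its {\bf support}. A vector $x\in[n]^m$ {\bf contains} $c$ if $x_i=c(i)$ for all $i\in C$.
\end{definition}

Fix an arbitrary family of patterns, called forbidden, and let $A\subseteq[n]^m$ be the set of vectors containing none of them. We will compare
\[
h=\PP(X\in A)\qquad\text{and}\qquad u=\PP(Y\in A),
\]
where $X$ is uniform on $[n]^m$ and $Y$ is uniform on the vectors with distinct coordinates. The injectivity of patterns is essential, since otherwise one could forbid all repetitions. A coupling already gives the linear rate.

\begin{lemma}\label{lem:coupling}
For any family of forbidden patterns,
\[
-\frac{rm}{2n}\le h-u\le\frac{r(m-1)}{2n}.
\]
\end{lemma}

\begin{proof}
Let $\prec$ be a uniformly random linear order on $[m]$, independent of $X$, and let $R$ be the set of those $i$ for which no $j\prec i$ has $X_j=X_i$. Then $\PP(i\notin R)\le (m-1)/(2n)$ for every $i$. Put $Y_i=X_i$ for $i\in R$, and fill in the other coordinates of $Y$ by sampling without replacement from the values not taken by $X$. The distribution of $(R,Y)$ is unchanged when a permutation of $[n]$ is applied to the values of $Y$. Therefore $Y$ is uniform on the vectors with distinct coordinates, and is independent of $R$.

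If $Y\notin A$, choose as a function of $Y$ a forbidden pattern that it contains. For $X$ to lie in $A$, some element of the support of this pattern must lie outside $R$. By independence,
\[
h-u\le\PP(X\in A,\ Y\notin A)\le \frac{r(m-1)}{2n}.
\]

For the other inequality, enumerate the forbidden patterns. Let $c(X)$ be the first one contained in $X$, and $c_j(X)$ the first one contained in $X$ whose support omits $j$, whenever these exist. If $X\notin A$ and $Y\in A$, then some $i$ in the support of $c(X)$ lies outside $R$, so that $X_j=X_i$ for some $j\prec i$. Since $c(X)$ is injective, $j$ is not in its support, and thus $c(X)=c_j(X)$. It follows that
\[
u-h\le\sum_{j=1}^m\PP\big(c_j(X)\text{ exists, and some $i$ in its support has $X_i=X_j$ and $j\prec i$}\big).
\]
The pattern $c_j(X)$ is determined by the coordinates other than $X_j$. Conditioning on those coordinates shows that each term is at most $r/(2n)$.
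\end{proof}

\subsubsection*{Interpolating between the two sampling schemes}

To obtain sharper bounds we impose distinctness on one coordinate at a time. For $B\subseteq[m]$, let $\Omega_B$ be the set of $x\in[n]^m$ whose coordinates in $B$ are distinct, and let $\PP_B$ be the uniform distribution on $\Omega_B$, with expectation $\E_B$. For $j\notin B$, the distribution $\PP_{B+j}$ arises from $\PP_B$ by conditioning on an event of probability $1-|B|/n$. Hence
\begin{equation}\label{eq:dom}
\E_B f\ge\Big(1-\frac{|B|}{n}\Big)\E_{B+j}f\qquad\text{for all } f\ge0.
\end{equation}
For distinct $i,j\in B$, define the effect of a single repetition by
\[
D(B,i,j)=\PP_{B-j}(A\mid x_j=x_i)-\PP_B(A),
\]
and let $D_k$ be its average over all such triples with $|B|=k$. The set $\Omega_{B-j}\setminus\Omega_B$ is partitioned by the events $\{x_j=x_i\}$, $i\in B-j$, each of which has probability $1/n$ under $\PP_{B-j}$. Consequently $\PP_{B-j}(A)-\PP_B(A)=n^{-1}\sum_{i\in B-j}D(B,i,j)$. We average over $|B|=k$ and $j\in B$, and then sum over $k$. The left hand side telescopes, and we find
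\begin{equation}\label{eq:telescope}
h-u=\frac1n\sum_{k=2}^m(k-1)D_k.
\end{equation}

Two quantities will control these terms. For the first, let $V(x)$ be the collection of supports of the forbidden patterns contained in $x$. Define the events
\begin{align*}
S_{ij}&=\{x\colon \{i,j\}\text{ meets every member of $V(x)$, but neither $\{i\}$ nor $\{j\}$ does}\},\\
T_{ij}&=\{x\colon V(x)\text{ is nonempty and each of its members contains both $i$ and $j$}\},
\end{align*}
and set $g_{ij}=1_{S_{ij}}+2\cdot 1_{T_{ij}}$. The second measures the sensitivity of $A$ to one coordinate: for any $B\subseteq[m]$ and $i\in[m]$, let
\[
b_{B,i}(x)=\big|\{a\in[n]\colon x^{i\to a}\in\Omega_B\setminus A\}\big|,\qquad J(B,i)=\E_B[1_A\,b_{B,i}].
\]

\begin{lemma}\label{lem:step}
Let $i,j\in B$ be distinct and $|B|=k$. Then $D(B,i,j)\ge-\E_B\,g_{ij}$. If $k<n$, then also
\[
D(B,i,j)\le \E_B\,g_{ij}+\frac{J(B,i)}{n-k}.
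\]
\end{lemma}

\begin{proof}
The coordinates outside $\{i,j\}$ have the same distribution under $\PP_B$ and under $\PP_{B-j}(\,\cdot\mid x_j=x_i)$. It therefore suffices to prove the inequalities conditionally on these coordinates. If they already contain a forbidden pattern, both conditional probabilities of $A$ vanish and there is nothing to prove. Assume that they do not.

Let $L=[n]\setminus\{x_l\colon l\in B\setminus\{i,j\}\}$, so that $|L|=n-k+2$. Let $L_i$ be the set of $a\in L$ for which setting $x_i=a$ produces a forbidden pattern whose support omits $j$, and define $L_j$ symmetrically. Write $\PP'$ for the conditional version of $\PP_B$, under which $(x_i,x_j)$ is a uniform pair of distinct elements of $L$. With the other coordinates fixed,
\begin{equation}\label{eq:split}
A^c=\{x_i\in L_i\text{ or }x_j\in L_j\}\cup T_{ij},\qquad S_{ij}=\{x_i\in L_i\text{ and }x_j\in L_j\},
\end{equation}
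and the union is disjoint. Thus
\[
\PP'(A^c)=\frac{|L_i|+|L_j|}{|L|}-\PP'(S_{ij})+\PP'(T_{ij}).
\]
Under the other distribution, the common value of $x_i$ and $x_j$ is uniform on $L$. By injectivity, $x$ then contains no pattern whose support includes both $i$ and $j$, so $A^c$ has probability $|L_i\cup L_j|/|L|$. The conditional version of $D(B,i,j)$ is therefore
\begin{equation}\label{eq:exact}
\frac{|L_i\cap L_j|}{|L|}-\PP'(S_{ij})+\PP'(T_{ij}),
\end{equation}
which proves the lower bound.

If $k<n$, draw $a$ uniformly from the $n-k$ elements of $L\setminus\{x_i,x_j\}$. The triple $(x_i,x_j,a)$ is exchangeable, so \eqref{eq:split} gives
\begin{align*}
\frac{|L_i\cap L_j|}{|L|}&=\PP'(a\in L_i\cap L_j)\\
&\le\PP'(x\in A,\,a\in L_i)+\PP'(x_i\in L_i,\,a\in L_j)+\PP'(a\in L_i,\,x_j\in L_j)+\PP'(T_{ij})\\
&\le\frac{\E'[1_A\,b_{B,i}]}{n-k}+2\PP'(S_{ij})+\PP'(T_{ij}).
\end{align*}
In the last line we used that $a\in L_i$ implies $x^{i\to a}\in\Omega_B\setminus A$. Substituting in \eqref{eq:exact} yields the upper bound.
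\end{proof}

Although there are $\binom m2$ pairs, the total contribution of the functions $g_{ij}$ is bounded independently of $m$.

\begin{lemma}\label{lem:pairs}
Let $\gamma_k$ be the average of $\E_B\,g_{ij}$ over all $B$ of size $k$ and distinct $i,j\in B$. Then
\[
\sum_{k=2}^m(k-1)\gamma_k\le(1+2\log2)\,r^2\le\frac52\,r^2.
\]
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:count}
\sum_{i<j}g_{ij}(x)\le r^2\qquad\text{for every }x.
\end{equation}
We may assume that $V(x)$ is nonempty. Let $Q$ be the intersection of its members and $s=|Q|$. Exactly $\binom s2$ pairs satisfy $x\in T_{ij}$. A pair with $x\in S_{ij}$ is disjoint from $Q$. Having fixed $C\in V(x)$, one element $i$ of such a pair lies in $C\setminus Q$. Having fixed, for this $i$, a member $C_i\in V(x)$ that omits $i$, the other element lies in $C_i\setminus Q$. So there are at most $(r-s)^2$ such pairs, and \eqref{eq:count} follows from $(r-s)^2+s(s-1)\le r^2$.

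Applying \eqref{eq:count} to the pairs inside a set of size $k$ gives $\binom k2\gamma_k\le r^2$. Next, apply it under $\PP_{B'}$, where $|B'|=k-1$, to the pairs with $i\in B'$ and $j\notin B'$. Using \eqref{eq:dom} and averaging over $B'$, we get
\[
(k-1)(m-k+1)\Big(1-\frac{k-1}{n}\Big)\gamma_k\le r^2.
\]
Since $n\ge m$, the two estimates imply that, for every $t\in(k-1,k)$,
\[
\frac{(k-1)\gamma_k}{r^2}\le\min\Big\{\frac2k,\frac{m}{(m-k+1)^2}\Big\}\le\min\Big\{\frac2t,\frac{m}{(m-t)^2}\Big\}.
\]
The sum of the left hand side over $k$ is thus at most
\[
\int_0^{m/2}\frac{m}{(m-t)^2}\,dt+\int_{m/2}^m\frac2t\,dt=1+2\log 2.\qedhere
\]
\end{proof}

The sensitivities are handled by the following version of the bound of \citet{T09}.

\begin{lemma}\label{lem:entropy}
For every $B\subseteq[m]$, we have $\sum_{i=1}^mJ(B,i)\le rn/e$.
\end{lemma}

\begin{proof}
Let $w=\PP_B(A)$, which we may assume positive, and let $Z$ be uniform on $A\cap\Omega_B$. For each $x\in A\cap\Omega_B$, each $i$, and each $a$ counted by $b_{B,i}(x)$, select one forbidden pattern contained in $x^{i\to a}$. Its support includes $i$, because $x\in A$. Given a linear order $\prec$ on $[m]$, let $b_i^\prec(x)$ count those $a$ for which $i$ is the last element of the selected support. The average of $b_i^\prec(x)$ over all orders is at least $b_{B,i}(x)/r$.

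Fix the order. Put $N_i=n-|\{l\in B\colon l\prec i\}|$ for $i\in B$ and $N_i=n$ otherwise, so that $|\Omega_B|=\prod_iN_i$. For $x\in A\cap\Omega_B$, condition on $Z_l=x_l$ for all $l\prec i$. Distinctness within $B$ leaves $N_i$ values for $Z_i$. The values counted by $b_i^\prec(x)$ are among these, and $Z_i$ cannot take any of them, as this would complete a forbidden pattern. So the conditional distribution of $Z_i$ is supported on at most $N_i-b_i^\prec(x)$ points. The entropy of $Z$ is $\log(w|\Omega_B|)$, and the chain rule gives
\[
\log w+\sum_i\log N_i\le\sum_i\E\log\big(N_i-b_i^\prec(Z)\big)\le\sum_i\log N_i-\frac1n\sum_i\E\,b_i^\prec(Z).
\]
Averaging over the orders, we obtain $\sum_i\E\,b_{B,i}(Z)\le rn\log(1/w)$. Finally, $J(B,i)=w\,\E\,b_{B,i}(Z)$ and $w\log(1/w)\le1/e$.
\end{proof}

\begin{theorem}\label{thm:sampling}
For any family of forbidden patterns, $h-u\ge-5r^2/(2n)$. If $m<n$, then also
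\[
h-u\le\frac{rm}{2en}\Big(1-\frac mn\Big)^{-2}+\frac{5r^2}{2n}.
\]
\end{theorem}

\begin{proof}
The first claim follows from \eqref{eq:telescope} and Lemmas~\ref{lem:step} and~\ref{lem:pairs}. For the second, let $J_k$ be the average of $J(B,i)$ over $|B|=k$ and $i\in B$, and put $J_{m+1}=0$. The same three results give
\begin{equation}\label{eq:almost}
h-u\le\frac{5r^2}{2n}+\frac1{n(n-m)}\sum_{k=2}^m(k-1)J_k.
\end{equation}
For $i\notin B$ we have $b_{B,i}\ge b_{B+i,i}$, so \eqref{eq:dom} yields $J(B,i)\ge(1-m/n)J(B+i,i)$. Averaging Lemma~\ref{lem:entropy} over the sets of size $k$ therefore shows that
\[
kJ_k+(m-k)J_{k+1}\le\frac{rn^2}{e(n-m)},\qquad 1\le k\le m.
\]
Multiply the $k$th inequality by $k$ and add. The coefficient of $J_k$ on the left is
\[
k^2+(k-1)(m-k+1)=m(k-1)+2k-1\ge(m+1)(k-1),
\]
and the multipliers sum to $m(m+1)/2$. Hence
\[
\sum_{k=2}^m(k-1)J_k\le\frac{rmn^2}{2e(n-m)},
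\]
and the claim follows from \eqref{eq:almost}.
\end{proof}

\section{De Finetti theorems with linear error}\label{sec:definetti}

\subsection{A finite de Finetti theorem for the M\"obius parameters}

We now return to graphs. Note that the approximation $p^\circ$ depends on neither $m$ nor $F$.

\begin{theorem}[{\bf Linear de Finetti theorem for finitely exchangeable graphs}]\label{thm:main}
Let $p_n\in\mathcal E_n$ have M\"obius parameters $z_n$, and let $z^\circ$ be those of its reflexive approximation $p^\circ\in\mathcal E_\infty$. For all $2\le m\le n$ and $F\in\mathcal I_m$,
\begin{equation}\label{eq:main}
-\frac{\min\{m,10\}}{n}\le z^\circ(F)-z_n(F)\le\frac{m-1}{n}.
\end{equation}
In particular,
\begin{equation}\label{eq:main.abs}
\max_{F\in\mathcal I_m}\Big|z_n(F)-\sum_{G\in\mathcal L_n}\thom(F,G^\circ)\,p_n(G)\Big|\le\frac mn.
\end{equation}
If $m<n$, then in addition
\begin{equation}\label{eq:main.sharp}
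z^\circ(F)-z_n(F)\le\frac{m}{en}\Big(1-\frac mn\Big)^{-2}+\frac{10}{n}.
\end{equation}
\end{theorem}

\begin{proof}
Fix $G\in\mathcal L_n$. For each edge $ij$ of $F$ and each ordered pair $(a,b)$ of distinct non-adjacent nodes of $G$, forbid the pattern $i\mapsto a$, $j\mapsto b$. Then $A$ is the set of homomorphisms from $F$ to $G^\circ$, so that $h=\thom(F,G^\circ)$ and $u=\tinj(F,G)$. Apply Lemma~\ref{lem:coupling} and Theorem~\ref{thm:sampling} with $r=2$, and average over $G$ using \eqref{eq:inj} and \eqref{eq:zcirc}.
\end{proof}

\noindent{\bf Remark.} The same proof applies to exchangeable $r$-uniform hypergraphs, if every $r$-tuple with a repeated node is declared to be an edge of $G^\circ$. The error is then at most $rm/(2n)$, and the bounds of Theorem~\ref{thm:sampling} hold as stated.

\medskip
The theorem also sharpens \eqref{eq:old} for the original densities, without loops. The number $\binom m2$ of pairs of nodes is replaced by the number of edges.

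\begin{corollary}\label{cor:edges}
For $F\in\mathcal I_n$ with $\ell\ge1$ edges, let
\[
\eta_n(F)=\max_{p_n\in\mathcal E_n}\Big|z_n(F)-\sum_{G\in\mathcal L_n}\thom(F,G)\,p_n(G)\Big|.
\]
Then $\ell/(n+\ell)\le\eta_n(F)\le\min\{1,3\ell/n\}$. Moreover, $\eta_n(F)=(1+o(1))\,\ell/n$, uniformly in $F$, as $\ell\to\infty$ and $\ell/n\to0$.
\end{corollary}

\begin{proof}
Relabel $F$ so that its node set is $[m]$, and note that $m\le2\ell$. For $X$ uniform on $[n]^m$, let $M$ be the number of edges $ij$ of $F$ with $X_i=X_j$. Then
\[
0\le\thom(F,G^\circ)-\thom(F,G)\le\PP(M>0)\le\ell/n.
\]
By \eqref{eq:main}, the difference inside the absolute value lies between $-(m-1)/n$ and $(\ell+\min\{m,10\})/n$, which gives the upper bound. If $\ell\to\infty$ and $\ell/n\to0$, then \eqref{eq:main.sharp} improves the left endpoint to $-(2/e+o(1))\ell/n$. As $2/e<1$, we get $\eta_n(F)\le(1+o(1))\ell/n$.

For the point mass at $K_n$, the difference equals $\PP(M>0)$. The events $\{X_i=X_j\}$ are pairwise independent, so $\E M^2\le\E M+(\E M)^2$. By the Cauchy--Schwarz inequality, $\PP(M>0)\ge(\E M)^2/\E M^2\ge\ell/(n+\ell)$.
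\end{proof}

\citet{LRS19} deduce from \eqref{eq:old} that the extreme points of $\mathcal E_n$, which are the uniform distributions on isomorphism classes, are approximately dissociated on $o(\sqrt n)$ nodes. This extends to $o(n)$ nodes.

\begin{corollary}\label{cor:dissociated}
Let $p_n$ be uniform on the isomorphism class of $G\in\mathcal L_n$, and let $F=F_1\cdots F_s\in\mathcal I_m$ be a node-disjoint union, where $m\le n$. Then
\[
\Big|z_n(F)-\prod_{i=1}^s z_n(F_i)\Big|\le\frac{2m}{n}.
\]
\end{corollary}

\begin{proof}
Here $z^\circ=\thom(\cdot,G^\circ)$, so $z^\circ(F)=\prod_iz^\circ(F_i)$. All factors lie in $[0,1]$, and hence the left hand side is at most $|z_n(F)-z^\circ(F)|+\sum_i|z^\circ(F_i)-z_n(F_i)|$. Apply \eqref{eq:main.abs} to each graph, with its own number of nodes.
\end{proof}

\subsection{From marginal to joint probabilities}

When some edges are required to be absent, loops are no longer always the right choice. It suffices to decide by majority. Let $G^*=G^\circ$ if at least half of the pairs of nodes are edges of $G$, and $G^*=G$ otherwise. Define $p^*\in\mathcal E_\infty$ in the same way as $p^\circ$, but joining $i$ and $j$ when $X_i$ and $X_j$ are adjacent in $G^*$.

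\begin{corollary}\label{cor:joint}
Let $p_n\in\mathcal E_n$ and $2\le m\le n$. For edge-disjoint $F,F'\in\mathcal L_m$, let $\Gamma$ be the event that all edges of $F$ are present and all edges of $F'$ are absent. Then
\[
|p_n(\Gamma)-p^*(\Gamma)|\le\frac{9m}{4n}.
\]
\end{corollary}

\begin{proof}
Fix $G$. Forbid the patterns that send an edge of $F$ to two distinct non-adjacent nodes, or an edge of $F'$ to two distinct adjacent nodes. As in \eqref{eq:inj}, the average of $u$ over $G$ is $p_n(\Gamma)$, and $|h-u|\le m/n$ by Lemma~\ref{lem:coupling}.

Suppose that $G^*=G^\circ$. The graph sampled from $G^*$ belongs to $\Gamma$ exactly when $X\in A$ and $X_i\ne X_j$ for all edges $ij$ of $F'$. So it is enough to prove
\begin{equation}\label{eq:loops}
\sum_{ij\in F'}\PP(X\in A,\ X_i=X_j)\le\frac{5m}{4n}.
\end{equation}
Take a maximum matching of $F'$, of size $\nu$; we may assume $\nu\ge1$. Grouping the pairs $ij$ by the residue of $i+j$ modulo $m$ splits $K_m$ into $m$ matchings, so $F'$ has at most $\nu m$ edges. Given $ij\in F'$, choose $\nu-1$ edges of the matching that avoid $j$. If $X\in A$, each of them is mapped to a single node or to a non-adjacent pair. These events are independent and do not involve $X_j$. Each has probability at most $(n+1)/(2n)$, which is at most $5/8$ when $\nu\ge2$, since then $n\ge4$. The sum in \eqref{eq:loops} is thus at most $(m/n)\,\nu(5/8)^{\nu-1}\le5m/(4n)$.

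If $G^*=G$, the same argument applies after interchanging $F$ with $F'$ and edges with non-edges. Averaging over $G$ finishes the proof.
\end{proof}

Taking $F'$ to be the complement of $F$ gives a linear bound for the probability of each individual graph in $\mathcal L_m$.

\section{The distance to the infinitely exchangeable distributions}\label{sec:lower}

The best possible error in a theorem of the form \eqref{eq:old}, over all choices of approximation, is
\[
\delta(m,n)=\sup_{p_n\in\mathcal E_n}\ \inf_{p\in\mathcal E_\infty}\ \max_{F\in\mathcal I_m}|z_n(F)-z(F)|,
\]
where $z$ denotes the M\"obius parameters of $p$. Geometrically, this is the Hausdorff distance between the $m$-node marginals of $\mathcal E_n$ and those of $\mathcal E_\infty$, in the maximum norm on M\"obius parameters. The lower bound below transfers the two-color urn of \citet{D77} and \citet{DF80} to graphs.

\begin{theorem}[{\bf The optimal rate}]\label{thm:minimax}
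For all $4\le m\le n$,
\[
\frac{m}{90\,n}\le\delta(m,n)\le\frac mn.
\]
\end{theorem}

\begin{proof}
The upper bound is \eqref{eq:main.abs}. For the lower bound, let $k=\lfloor m/2\rfloor\ge2$, let $F$ be a path on $k$ nodes, and let $FF\in\mathcal I_m$ consist of two disjoint copies of $F$. Every $p\in\mathcal E_\infty$ satisfies
\begin{equation}\label{eq:positive}
z(FF)\ge z(F)^2,
\end{equation}
a special case of reflection positivity \citep{LS06,LRS19}. Indeed, among $N$ disjoint copies of $F$, the number that are present has variance $N(z(F)-z(F)^2)+N(N-1)(z(FF)-z(F)^2)$, and this is nonnegative for all $N$.

Put $d=\lfloor n/(2k)\rfloor\ge1$, so that $n/(4k)\le d\le n/(2k)$ and $n-d+1\ge2k$. Let $p_n$ be uniform on the graphs consisting of a clique on $n-d$ nodes and $d$ isolated nodes. Then $z_n(F)=a_k$ and $z_n(FF)=a_{2k}$, where
\[
a_j=\prod_{l=0}^{d-1}\Big(1-\frac{j}{n-l}\Big)
\]
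is the probability that $j$ given nodes all lie in the clique. A union bound gives $a_k\ge1-kd/n\ge1/2$. Furthermore,
\[
\frac{a_{2k}}{a_k^2}=\prod_{l=0}^{d-1}\Big(1-\frac{k^2}{(n-l-k)^2}\Big)\le\Big(1-\frac{k^2}{n^2}\Big)^d\le\frac1{1+k/(4n)}\le1-\frac{2k}{9n},
\]
where the last step uses $k\le n/2$.

Suppose that $p\in\mathcal E_\infty$ matches both $a_k$ and $a_{2k}$ to within $\epsilon$. By \eqref{eq:positive}, $a_{2k}+\epsilon\ge z(F)^2\ge a_k^2-2a_k\epsilon$. Therefore
\[
\epsilon\ge\frac{a_k^2-a_{2k}}{1+2a_k}\ge\frac{a_k^2}{1+2a_k}\cdot\frac{2k}{9n}\ge\frac{k}{36n}\ge\frac{m}{90n},
\]
since $a_k\ge1/2$ and $k\ge2m/5$.
\end{proof}

For the reflexive approximation we can also identify the constant. Let
\[
\delta^\circ(m,n)=\max_{p_n\in\mathcal E_n}\ \max_{F\in\mathcal I_m}|z^\circ(F)-z_n(F)|.
\]

\begin{theorem}\label{thm:constant}
For all $2\le m<n$,
\[
\frac{m-1}{en}\Big(1-\frac mn\Big)\le\delta^\circ(m,n)\le\frac{m}{en}\Big(1-\frac mn\Big)^{-2}+\frac{10}n.
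\]
In particular, $\delta^\circ(m,n)=(1+o(1))\,m/(en)$ as $m\to\infty$ and $m/n\to0$.
\end{theorem}

\begin{proof}
The upper bound follows from \eqref{eq:main} and \eqref{eq:main.sharp}. For the lower bound, let $p_n$ be the Erd\H os--R\'enyi distribution with edge probability $\exp(-1/\binom m2)$, so that $z_n(K_m)=1/e$. Let $m-N$ be the number of distinct values among $X_1,\dots,X_m$. Using $e^t\ge1+t$,
\[
z^\circ(K_m)=\E\exp\Big(-\frac{(m-N)(m-N-1)}{m(m-1)}\Big)\ge\frac1e\Big(1+\frac{2(m-1)\E N-\E[N(N-1)]}{m(m-1)}\Big).
\]
By the Bonferroni inequalities,
\[
\E N=m-n+n\Big(1-\frac1n\Big)^m\ge\binom m2\frac1n-\binom m3\frac1{n^2}.
\]
Also, $N$ is at most the number of pairs $i<j$ with $X_i=X_j$. These events are pairwise independent, so $\E[N(N-1)]\le\binom m2^2/n^2$. Altogether,
\[
z^\circ(K_m)-z_n(K_m)\ge\frac{m-1}{en}\Big(1-\frac{m-2}{3n}-\frac{m}{4n}\Big)\ge\frac{m-1}{en}\Big(1-\frac mn\Big).\qedhere
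\]
\end{proof}

\begin{example}
The condition $m/n\to0$ cannot be dropped. Let $m=n$ and let $p_n$ be uniform on the graphs with exactly one missing edge. Then $z_n(K_n)=0$, while $z^\circ(K_n)$ is the probability that $n$ draws miss at least one of two given nodes. This tends to $1-(1-1/e)^2\approx0.60$, which exceeds $1/e$.
\end{example}

\begin{example}
The order $1/n$ on the left of \eqref{eq:main} is also optimal. Let $F$ be the graph on $\mathbb Z_8$ in which $i$ is adjacent to $i\pm1$ and $i+4$. It has no triangles. Any two distinct nodes are joined by a path with three edges: by symmetry it suffices to exhibit $(0,4,5,1)$, $(0,4,3,2)$, $(0,1,2,3)$ and $(0,1,5,4)$. For $n$ divisible by $8$, form $G$ by replacing each node of $F$ with an independent set of size $n/8$ and each edge with a complete bipartite graph. Then $G$ has no triangles and $\tinj(F,G)\ge8^{-8}$. A homomorphism from $F$ to $G^\circ$ cannot take exactly seven values, because the path joining the two identified nodes would become a triangle of $G$. Vectors with fewer values have probability $O(n^{-2})$. For $p_n$ uniform on the isomorphism class of $G$, it follows that
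\[
z_n(F)-z^\circ(F)=\Big(1-\frac{(n)_8}{n^8}\Big)\tinj(F,G)-O(n^{-2})\ge\frac{28}{8^8\,n}-O(n^{-2}).
\]
\end{example}

\section{Conclusions}

In the M\"obius parametrization, finitely exchangeable graphs are approximated by infinite ones at the same rate $m/n$ as binary sequences, although their nodes may be of $n$ different types. Repetitions appear in a sample of nodes as soon as $m$ is of order $\sqrt n$, but subgraph probabilities are insensitive to them until they make up a positive fraction of the sample. The argument depends on the events in question having small witnesses, and it makes no claim about total variation distance. We have not determined the best constant in Theorem~\ref{thm:minimax}, nor the limit of $\delta^\circ(m,n)$ when $m/n$ tends to a positive number.

\end{document}
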